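\documentclass[11pt, letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[lem]{Example}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\cut}{cut}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{The spectral gap of the edge flip walk on a Markov equivalence class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the edge flip walk of Bernstein and Tetali on the DAGs in a Markov equivalence class. Their lower bound on the spectral gap can fail when minimal separators are nested. We replace it by a bound that holds for every chordal graph and is computable in polynomial time. Without nested separators, the new bound is tight up to the square of the clique number. For bounded treewidth, it gives a necessary and sufficient condition for polynomial time mixing. For general chordal graphs on $n$ vertices, we show that approximating the gap within a factor $\exp(n^{1-\epsilon})$ is NP-hard.

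Keywords: Markov equivalence class; chordal graph; spectral gap; hardness of approximation
\end{abstract}

\maketitle

\section{Introduction}

A {\em DAG model} uses a directed acyclic graph to describe conditional independences among random variables. Two DAGs that describe the same independences are {\em Markov equivalent}. This happens exactly when they have the same underlying graph and the same {\em $v$-structures}, that is, induced subgraphs $a\to c\leftarrow b$ \cite{VP}. The edges whose direction varies within a class form a chordal graph, and its components can be oriented independently \cite{AMP}. Sampling from a class therefore reduces to sampling the acyclic orientations without $v$-structures of a connected chordal graph $G=(V,E)$.

Bernstein and Tetali \cite{BT} proposed to do this by reversing one random edge at a time. Their main result \cite[Theorem 13]{BT} is the bound
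\begin{equation}\label{bt}
\Gap\ \ge\ \frac{2(1-\cos(\pi/\omega))}{o_G\,\Theta^3\,(n-r)\diam(T)} .
\end{equation}
Here $G$ has $n$ vertices and clique number $\omega$, and $T$ is a clique tree of maximum degree $\Theta$ on the maximal cliques $t_1,\dots,t_r$. To define $o_G$, give $t_i$ the weight $\mu_i=|t_i|!\prod_{j\ne i}|t_j\setminus s_j|!$, where $s_j$ is the neighbor of $t_j$ in the direction of $t_i$. Give an edge $t_it_j$ of $T$ the weight $\mu_i/\binom{|t_i|}{|t_i\cap t_j|}$. Then $o_G$ is $\sum_i\mu_i$ divided by the least edge weight.

There are two difficulties with \eqref{bt}. First, $o_G$ can be exponentially large when the walk mixes rapidly (Example~\ref{drift}). Second, its proof covers the state space by products of permutohedra, one for each maximal clique. This is correct when no minimal separator of $G$ contains another. Without that assumption, \eqref{bt} can fail by an exponential factor (Proposition~\ref{slow}).

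The rest of the paper has three sections. Section~\ref{gap} proves that every connected chordal graph satisfies
\[
\Gap\ \ge\ \frac{1}{7\,|E|\,\omega^2(d+1)(2+d\,\tau^*)}
\]
(Theorem~\ref{main}). Here $d<\omega$ is the length of the longest chain of minimal separators, and $\tau^*$ is found from fewer than $2n$ explicit eigenvalue problems, each in fewer than $2n$ variables. Section~\ref{converse} proves converses. When $d=1$, the bound is tight within a factor $O(\omega^2)$, and it implies the estimate of \cite{BT}, up to a constant, with the factor $\Theta^3$ removed. We also find the exact order of the gap for a class that includes the chains of half overlapping cliques mentioned in \cite{BT}. For graphs of bounded treewidth, with any nesting, the walk mixes in polynomial time if and only if $\tau^*$ is polynomially bounded (Corollary~\ref{iff}). Section~\ref{hard} shows that tight estimates require some restriction on $G$. Unless $\mathrm P=\mathrm{NP}$, no quantity computable in polynomial time is within a factor $\exp(n^{1-\epsilon})$ of the gap on all chordal graphs (Theorem~\ref{np}).

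Since \cite{BT} appeared, Wien\"obst, Bannach, and Li\'skiewicz \cite{WBL} have shown that the DAGs in a class can be counted and sampled exactly in polynomial time, building on the recursion of He, Jia, and Yu \cite{HJY}. Their algorithms do not use the walk. Our results concern the walk itself and do not give a faster sampler. We do rely on their ideas: the product \eqref{product} and the first partition in \eqref{partition} are forms of their clique-picking decomposition. The reduction in Section~\ref{hard} is guided by the connection between cutwidth and Glauber dynamics found by Berger, Kenyon, Mossel, and Peres \cite{BKMP}. Estimating convergence times was known to be hard for arbitrary chains specified by circuits \cite{BBM}.

\section{Spectral Gap of the Edge Flip Random Walk}\label{gap}

Throughout, $G=(V,E)$ is a connected chordal graph with $n\ge2$ vertices, clique number $\omega$, and $r\le n$ maximal cliques. We identify vertex sets with the subgraphs they induce and write $Q+v$ for $Q\cup\{v\}$. An {\em orientation} is always acyclic and without $v$-structures. The second condition says that each parent set $\pa(v)$ is a clique. Let $\Omega=\Omega(G)$ be the set of orientations. The graph $H_G$ joins two orientations when they differ on a single edge, and its edges are called {\em flips}. The walk chooses an edge of $G$ uniformly and reverses it if the result is an orientation.

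For a function $f$ on the vertices of a finite connected graph, put
\[
\cE(f)=\sum_{\text{edges }\alpha\alpha'}(f(\alpha)-f(\alpha'))^2,\qquad \cV(f)=\min_c\sum_\alpha(f(\alpha)-c)^2 .
\]
The {\em Poincar\'e constant} of the graph is the least $R\ge0$ such that $\cV(f)\le R\,\cE(f)$ for all $f$. Let $R(G)$ be the Poincar\'e constant of $H_G$, so that
\[
\Gap=\frac1{|E|\,R(G)} .
\]
Since $|\Omega|\le n!$, the mixing time of the lazy walk is within a factor polynomial in $n$ of $R(G)$ \cite[Chapter 12]{LPW}. We use the following known facts.

\begin{itemize}
\item[(F1)] An orientation restricts to an orientation of each induced subgraph. On a connected graph it has a unique source, from which all vertices are reachable \cite[Proposition 2]{BT}.
\item[(F2)] Each ordering of each clique begins a topological ordering of some orientation. Lexicographic breadth-first search produces one \cite{RTL}.
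\item[(F3)] An edge $u\to v$ can be flipped if and only if $\pa(v)=\pa(u)+u$. Any two orientations are joined by a path in $H_G$ that flips only the edges on which they differ, once each \cite[Lemma 1 and Theorem 2]{Ch}. In particular, $H_G$ is connected and its degrees are less than $n$.
\item[(F4)] The set $\Sym(K)$ of orderings of a $k$-set $K$, joined by adjacent transpositions, has Poincar\'e constant $(2-2\cos(\pi/k))^{-1}\le k^2/4$ for $k\ge2$ \cite{Ba}. The Poincar\'e constant of a Cartesian product is the largest of those of its factors.
\end{itemize}
The flips of a fixed edge of $G$ form a matching. Testing with the indicator of its direction gives $R(G)\ge1/2$.

\begin{defn}
A clique $Q$ is {\em initial} in an orientation if no edge points into $Q$ from outside. Let $\Omega_Q$ be the set of such orientations and $m_Q=|\Omega_Q|$. The {\em link} of $Q$ is the set of vertices adjacent to all of $Q$. A {\em separator} is a clique with disconnected link. A {\em branch} is a pair $b=(S,B)$, where $S$ is a separator and $B$ is a component of its link. The {\em depth} $d$ of $G$ is the largest number of separators in a chain $S_1\subsetneq\dots\subsetneq S_d$.
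\end{defn}

We allow $Q=\emptyset$, and $m_v$ counts the orientations with source $v$. An initial clique can be reordered freely, so for cliques $Q\subseteq Q'$,
\begin{equation}\label{binom}
m_{Q'}=\binom{|Q'|}{|Q|}\,|\Omega_Q\cap\Omega_{Q'}|\le 2^\omega m_Q .
\end{equation}

The maximal cliques containing a nonmaximal clique $Q$ form a subtree of any clique tree. Deleting its edges $KK'$ with $K\cap K'=Q$ splits it according to the components of the link of $Q$. Thus the separators are the intersections of adjacent cliques in the tree, which are the usual minimal vertex separators \cite{BP}. It also follows that there are at most $2(r-1)$ branches, and that $d=0$ only for complete graphs. If $(S,B)$ is a branch of $G$ and $(S',B')$ is a branch of $B$, then $(S\cup S',B')$ is a branch of $G$. Hence $B$ has depth at most $d-1$.

A {\em lobe} is a nonempty connected set $C$ whose outside neighbors form a clique $S=N(C)$. Its {\em base} is the set of vertices of $C$ adjacent to all of $S$. Let $A_C$ be the set of orientations with no edge from $C$ to $S$, and let $\Omega^*(C)$ be the set of their restrictions to $C$. Then
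\begin{equation}\label{lobe}
A_C=\Omega(G-C)\times\Omega^*(C),\qquad \Omega_S=\Omega_S(G-C)\times\Omega^*(C).
\end{equation}

\begin{prop}\label{structure}
The base $B$ of a lobe $C$ is a component of the link of $S=N(C)$. Each component $C'$ of $C\setminus B$ is a lobe, and $N(C')$ is a separator. In $\Omega^*(C)$ all edges between $B$ and $C\setminus B$ point away from $B$, and
\[
\Omega^*(C)=\Omega(B)\times\prod_{C'}\Omega^*(C').
\]
\end{prop}
\begin{proof}
Suppose that $D$ is connected and that, in some orientation, all edges between $N(D)$ and $D$ point into $D$. If $x\in N(D)$ is a parent of $v\in D$, then $x$ is adjacent to every parent of $v$ in $D$. Following parents back shows that $N(D)$ is the parent set of the source of $D$.

Take any orientation in $A_C$, which is nonempty by (F2). By this observation the source of $C$ lies in $B$. A parent in $C$ of a vertex of $B$ is adjacent to all of $S$, so it also lies in $B$. Hence $B$ is connected, and its edges to $C\setminus B$ point away from it. Since $C$ is a component of $G-S$, the set $B$ is a component of the link.

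The observation now shows that $N(C')=\pa(u)$, where $u$ is the source of $C'$. Thus $N(C')$ is a clique. As $u\notin B$, some $x\in S$ is not adjacent to $u$, and so $x\notin N(C')$. Since $N(C')\subseteq S\cup B$, both $x$ and $u$ lie in the link of $N(C')$, in different components. Finally, every choice from the product is acyclic and has cliques as parent sets, after the edges from $S$ are added.
\end{proof}

Let $K$ be a maximal clique and $C$ a component of $G-K$. Then $C$ is a lobe with nonempty base, so $N(C)\ne K$ and $N(C)$ is a separator. Repeated use of Proposition~\ref{structure} gives
\begin{equation}\label{product}
\Omega_K=\Sym(K)\times Y_K,\qquad Y_K=\prod\Omega(B),
\end{equation}
where the product runs over certain branches whose sets $B$ partition $V\setminus K$. The subgraph of $H_G$ induced by $\Omega_K$ is the corresponding Cartesian product. For $d\le1$ every $B$ is complete, and the factors are permutohedra as in \cite[Proposition 9]{BT}. For $d\ge2$ they need not be.

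\begin{example}\label{diamond}
A {\em diamond} is $K_4$ with one edge removed. Its orientations with source $v$ form a path with $\deg(v)\in\{2,3\}$ vertices. Given integers $h_0=0,h_1,\dots,h_\ell$ with steps $\pm1$, form a {\em diamond chain} with {\em spine} $y_0,\dots,y_\ell$ as follows. Give $y_i$ height $h_i$. The $i$th diamond consists of $y_{i-1}$, $y_i$ and two new vertices. Within it, the lower spine vertex has degree $3$ and the higher has degree $2$. Each new vertex gets the height of the spine vertex with the same degree in that diamond.

The orientations with source $v$ are obtained by orienting each diamond independently, with its vertex nearest to $v$ as source. They form a product of paths with two or three vertices, and
\[
m_v=m_{y_0}(2/3)^{h(v)},
\]
where $h(v)$ is the height of $v$. A flip can move the source only to a neighbor. For adjacent $v,v'$, the number of flips moving it from $v$ to $v'$ is between $m_v/3$ and $m_v$.
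\end{example}

\begin{prop}\label{slow}
There are chordal graphs with $\omega=3$, $d=2$ and $n=6\ell+1$ for which $R(G)\ge\frac12(3/2)^\ell$ and $o_G=12\ell$. For large $\ell$ they violate \eqref{bt}.
\end{prop}
\begin{proof}
Take the diamond chain with heights $0,1,\dots,\ell,\dots,1,0$. Let $f$ indicate that the source is in the component of $G-y_\ell$ containing $y_0$. Then $\cV(f)\ge m_{y_0}/2$, since $m_{y_0}=m_{y_{2\ell}}$. Each orientation with source $y_\ell$ has one flip changing $f$, so $\cE(f)=m_{y_\ell}=(2/3)^\ell m_{y_0}$.

All $4\ell$ maximal cliques are triangles. Thus the weights $\mu_i$ are equal, each edge of $T$ has weight $\mu_i/3$, and $o_G=12\ell$. As $\Theta$ and $\diam(T)$ are at most $n$, the right side of \eqref{bt} is at least an inverse polynomial in $n$.
\end{proof}

We now partition $\Omega$ into products. Let $Q$ be initial and let $B$ be a component of its link. The parents of each $v\in B$ include $Q$ and lie in $Q\cup B$. So $Q+v$ is initial for exactly one $v\in B$, namely the source of $B$.

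Fix a topological ordering $\prec$ of one orientation. The earlier neighbors of any vertex then form a clique. The {\em leading} component of a link is the one containing its $\prec$-first vertex. Call an ordering of a maximal clique $K$ {\em regular} at a proper prefix $Q$ if $K\setminus Q$ lies in the leading component of the link of $Q$. Let $\Pi(K)$ consist of the orderings regular at every proper prefix. For a branch $b=(S,B)$ with $K\subseteq S\cup B$, let $\Pi_b(K)$ consist of the orderings that have $S$ as a prefix and are regular at every longer proper prefix. Put $\Pi_b(K)=\emptyset$ for other $K$. Then
\begin{equation}\label{partition}
\Omega=\bigsqcup_K\Pi(K)\times Y_K,\qquad \Omega_S=\bigsqcup_K\Pi_b(K)\times Y_K .
\end{equation}
To find the unique part containing an orientation, start from the empty clique and repeatedly add the source of the leading component of its link. For the second partition, start from $S$ together with the source of $B$. In particular,
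\[
p_b(K):=|\Pi_b(K)|\,|Y_K|/m_S
\]
is a probability distribution on the maximal cliques in $S\cup B$, and $p_b(K)\le m_K/m_S$.

\begin{defn}
For a real vector $x$ indexed by the maximal cliques and the separators, put
\[
\varepsilon_b=x_S-\sum_Kp_b(K)x_K,\qquad \cD(x)=\sum_{b=(S,B)}m_S\,\varepsilon_b^2 .
\]
Let $\tau(G)\ge0$ be the least constant such that, for all $x$,
\[
\min_c\sum_Km_K(x_K-c)^2\le\tau(G)\,\cD(x).
\]
Let $\tau^*$ be the largest of $\tau(G)$ and the numbers $\tau(B)$ for the branches $(S,B)$, with each $B$ ordered by $\prec$.
\end{defn}

\begin{prop}
We have $\tau(G)\le \frac r2\sum_Km_K/\min_Sm_S$ when $G$ is not complete, and $\tau(G)=0$ when it is. The number $\tau^*$ can be computed within a factor $2$ in polynomial time.
\end{prop}
\begin{proof}
The complete case is immediate. Otherwise, let $\min_Kx_K\le t<\max_Kx_K$. Choose an inclusion-maximal clique $Q$ that lies both in some $K$ with $x_K\le t$ and in some $K$ with $x_K>t$. For each $v$ in its link, all maximal cliques containing $Q+v$ are on the same side of $t$. Adjacent vertices of the link give the same side, and both sides occur. So $Q$ is a separator with a branch on each side of $t$. For one of these branches, $t$ lies between $x_Q$ and $x_Q-\varepsilon_b$. It follows that $\max_Kx_K-\min_Kx_K\le\sum_b|\varepsilon_b|$. By Cauchy--Schwarz, $\tau(G)\le\frac14\sum_Km_K\sum_bm_S^{-1}$, and there are fewer than $2r$ branches.

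The numbers $|Y_K|$ are products of sizes of Markov equivalence classes, which can be computed in polynomial time \cite{WBL}. An ordering can be irregular only at a separator. So $|\Pi_b(K)|$ is found by a recursion over the separators in $K$, classifying the excluded orderings by their first irregular prefix after $S$. This gives all $m_K$, $m_S$ and $p_b(K)$. Whether $\tau(G)\le t$ is then a question of positive semidefiniteness for a rational quadratic form in fewer than $2n$ variables, and bisection applies. The same holds for each branch.
\end{proof}

One flip can lie in many of the sets $\Omega_K$. The next lemma lets us avoid paying for this overlap.

\begin{lem}\label{half}
Let $a,z$ be distinct elements of a $k$-set $K$. For $g:\Sym(K)\to\mathbb R$, let $\cE'(g)$ be the part of $\cE(g)$ from the edges that move $z$ or that join two orderings with $z$ before $a$. Then $\cV(g)\le\frac92k^2\cE'(g)$.
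\end{lem}
\begin{proof}
Let $\iota$ exchange the labels $a$ and $z$. Set $\tilde g(\sigma)=g(\sigma)$ if $z$ is before $a$ in $\sigma$, and $\tilde g(\sigma)=g(\iota\sigma)$ otherwise. An edge between these two halves joins some $\sigma$ to $\iota\sigma$. Hence $\cE(\tilde g)\le2\cE'(g)$, and (F4) gives $\cV(\tilde g)\le\frac12k^2\cE'(g)$.

If $a$ is before $z$ in $\sigma$, move $z$ left until it has passed $a$, and then move $a$ right to the original position $j$ of $z$. This path ends at $\iota\sigma$ and has fewer than $2k$ edges, all counted in $\cE'$. One of its edges and the number $j$ determine $\sigma$, so each edge is on at most $k$ paths. By Cauchy--Schwarz, $\sum_\sigma(g(\sigma)-\tilde g(\sigma))^2\le2k^2\cE'(g)$. The triangle inequality finishes the proof, as $(1/\sqrt2+\sqrt2)^2=9/2$.
\end{proof}

\begin{thm}\label{main}
For every connected chordal graph $G$ of depth $d$,
\[
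R(G)\le7\omega^2(d+1)(2+d\,\tau^*).
\]
Equivalently, $\Gap\ge\big(7|E|\,\omega^2(d+1)(2+d\,\tau^*)\big)^{-1}$.
\end{thm}
\begin{proof}
Given $f:\Omega\to\mathbb R$, let $x_K$ and $x_S$ be its means on $\Omega_K$ and $\Omega_S$. For $\sigma\in\Sym(K)$, let $g_K(\sigma)$ be its mean on $\{\sigma\}\times Y_K$. Put $U=\sum_K|Y_K|\,\cV(g_K)$. By \eqref{partition}, for every $c$,
\[
\sum_\alpha(f(\alpha)-c)^2=\sum_K\sum_{\sigma\in\Pi(K)}\Big(\cV\big(f(\sigma,\cdot)\big)+|Y_K|(g_K(\sigma)-c)^2\Big).
\]
Bound the first terms using \eqref{product} and (F4); they involve disjoint sets of flips. In the second terms, extend the sum to all of $\Sym(K)$, and then optimize $c$. This gives
\begin{equation}\label{split}
\cV(f)\le\max_{(S,B)}R(B)\,\cE(f)+U+\tau(G)\,\cD(x),
\end{equation}
where an empty maximum is zero.

By the second partition in \eqref{partition}, $m_S\varepsilon_b=\sum_K|Y_K|\sum_{\sigma\in\Pi_b(K)}(g_K(\sigma)-x_K)$. Cauchy--Schwarz gives
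\[
m_S\varepsilon_b^2\le\sum_K|Y_K|\sum_{\sigma\in\Pi_b(K)}(g_K(\sigma)-x_K)^2 .
\]
At most $d$ prefixes of $\sigma$ are separators, and $S$ and $K$ determine $b$. Therefore $\cD(x)\le dU$.

To bound $U$, let $a_K$ and $z_K$ be the $\prec$-first and $\prec$-last vertices of $K$. By maximality, $K$ consists of $z_K$ and its earlier neighbors, so $z_K$ determines $K$. We claim that
\begin{equation}\label{contains}
\Pi(K)\text{ contains every ordering with $z_K$ before $a_K$.}
\end{equation}
Regularity at the empty prefix is automatic. Let $Q$ be a nonempty proper prefix of such an ordering, and let $u$ be the $\prec$-first vertex of its link. If $z_K\in Q$, then $u$ is an earlier neighbor of $z_K$, because the link contains $K\setminus Q$. Thus $u\in K\setminus Q$. If $z_K\notin Q$, then $a_K\notin Q$. Now $u$ and $a_K$ are both earlier neighbors of any vertex of $Q$, so they are equal or adjacent. In both cases $K\setminus Q$ lies in the leading component, which proves \eqref{contains}.

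Apply Lemma~\ref{half} to $g_K$ with $a=a_K$ and $z=z_K$. By Jensen's inequality, $|Y_K|\,\cE'(g_K)$ is at most the part of $\cE(f)$ from the corresponding flips in $\Omega_K$. A flip of the edge $uv$ is counted for $K$ only if $z_K\in\{u,v\}$ or both its ends lie in $\Pi(K)\times Y_K$. So it is counted for at most three cliques, and $U\le14\omega^2\cE(f)$. Substituting in \eqref{split},
\[
R(G)\le\max_{(S,B)}R(B)+14\omega^2\big(1+d\,\tau(G)\big).
\]
Each $B$ has depth at most $d-1$, its branches come from branches of $G$, and $R(B)=0$ if $B$ is a single vertex. Induction gives $R(G)\le14\omega^2\sum_{j=0}^d(1+j\tau^*)$, as required.
\end{proof}

\section{Converse Bounds}\label{converse}

\subsection{Graphs without nested separators}

Suppose $d=1$. Then each branch has the form $(S,K\setminus S)$ for a maximal clique $K\supset S$. We have $\Omega_S\subseteq\Omega_K$, $\tau^*=\tau(G)=:\tau$, and
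\begin{equation}\label{tree}
m_K=\binom{|K|}{|S|}m_S,\qquad \cD(x)=\sum_{S\subset K}m_S(x_S-x_K)^2 .
\end{equation}
Let $\cT$ be the graph joining each separator to the maximal cliques containing it. In a clique tree $T$, the cliques containing $S$ form a subtree in which adjacent cliques meet in exactly $S$. Replacing each such subtree by a star gives $\cT$. So $\cT$ is a tree, and $\diam(\cT)\le2\diam(T)$. Thus $\tau$ is the Poincar\'e constant of a weighted tree, whose weights are determined up to scale by \eqref{tree}. The weights defining $o_G$ obey the same relation, so $o_G=\sum_Km_K/\min_Sm_S$.

\begin{thm}\label{unnested}
If $d=1$, then
\[
\tau/16\le R(G)\le42\,\omega^2\tau .
\]
If also $3\le|S|\le|K|-3$ whenever $S\subset K$, then $R(G)\asymp\omega^2+\tau$, with constants depending only on the maximum degree $\Delta$ of $\cT$.
\end{thm}
\begin{proof}
Each side of an edge $SK$ of $\cT$ contains a clique of weight at least $2m_S$. Testing with the indicator of one side gives $\tau\ge1$. The first upper bound now follows from Theorem~\ref{main}.

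For the lower bound, consider two incomparable initial cliques. Their intersection is initial and can be extended by two different vertices, so it is a separator. As $d=1$, an orientation therefore has at most one initial separator. If it has one, that separator lies in each of its initial maximal cliques. If it has none, it has a unique initial maximal clique. Given $x$, we may thus define $f=x_S$ on each $\Omega_S$ and $f=x_K$ on the rest of each $\Omega_K$.

Every flip lies within some $\Omega_K$. Indeed, suppose a flip of $u\to v$ leaves $\Omega_K$. Then $u\in K$, and by (F3) the clique $\pa(v)+v$ is initial. It extends to an initial maximal clique, which stays initial after the flip. Within $\Omega_K$, a flip changes $f$ only by leaving some $\Omega_S$, and each element of $\Omega_S$ has exactly one such flip. Bounding $(f(\alpha)-f(\alpha'))^2$ by $2(f(\alpha)-x_K)^2+2(f(\alpha')-x_K)^2$ gives $\cE(f)\le2\cD(x)$. By \eqref{contains}, $\Pi(K)\times Y_K$ has at least $m_K/2$ elements. With $c$ the mean of $f$,
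\[
\sum_Km_K(x_K-c)^2\le2\sum_K\sum_{\alpha\in\Pi(K)\times Y_K}(x_K-c)^2\le4\cV(f)+4\cD(x).
\]
Hence $\tau\le8R(G)+4\le16R(G)$.

Now assume $3\le|S|\le|K|-3$ whenever $S\subset K$. Write $s=|S|$ and $k=|K|$. Let $g$ be a function on $\Sym(K)$ with mean zero, and let $\bar g_S$ be its mean over the orderings with prefix $S$. We claim that
\begin{equation}\label{trace}
s!\,(k-s)!\,\bar g_S^{\,2}=O(\cE(g)).
\end{equation}
Reversing orderings exchanges $S$ and $K\setminus S$, so assume $\ell:=k-s\ge k/2$. For $y$ in $\mathcal W=\{y\in\mathbb Z^3:0\le y_1\le y_2\le y_3\le\ell\}$, let $\phi(y)$ be the mean of $g$ over the orderings in which $S$ occupies the positions
\[
1,\ \dots,\ s-3,\quad s-2+y_1,\quad s-1+y_2,\quad s+y_3 .
\]
These classes have size $s!\,(k-s)!$. An adjacent transposition matches the classes of neighboring lattice points. By Jensen's inequality and (F4),
\[
s!\,(k-s)!\,\cE(\phi)\le\cE(g),\qquad s!\,(k-s)!\sum_y\phi(y)^2\le k^2\cE(g).
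\]
We use the random path argument for transience of $\mathbb Z^3$ \cite{LP}. Choose $y\in\mathcal W$ uniformly, and join $0$ to $y$ through the points $\lfloor ty\rfloor$, $0\le t\le1$. When coordinates jump together, raise the later ones first, so that the path stays in $\mathcal W$. There are $O((1+i)^2)$ lattice edges at third coordinate $i$. Each is used with probability $O((1+i)^{-2})$, since its use requires $y_3\ge i$ and fixes $y_1/y_3$ and $y_2/y_3$ within $O(1/(1+i))$. The squares of these probabilities have bounded sum. By Cauchy--Schwarz, $\phi(0)^2=O\big(\cE(\phi)+\ell^{-3}\sum_y\phi(y)^2\big)$, which proves \eqref{trace}.

In the notation of Theorem~\ref{main}, \eqref{trace} says that $m_S(x_S-x_K)^2=O(|Y_K|\,\cE(g_K))$. Each $K$ contains at most $\Delta$ separators, and each orientation lies in at most $\Delta$ sets $\Omega_K$. So $\cD(x)=O(\Delta^2\cE(f))$, and \eqref{split} gives $R(G)=O(\omega^2+\Delta^2\tau)$.

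It remains to bound $R(G)$ below by a multiple of $\omega^2$. Let $|K|=\omega$. If $m_K\le\frac12\sum_{K'}m_{K'}$, the indicator of the node $K$ gives $\tau\ge\binom\omega3/(2\Delta)$, which suffices. Otherwise $m_K\ge|\Omega|/2$. Let $f$ count the parents in $K$ of a fixed vertex of $K$. At most two flips at each orientation change $f$, so $\cE(f)\le|\Omega|$, while $\cV(f)\ge m_K(\omega^2-1)/12$. Thus $R(G)\ge(\omega^2-1)/24$.
\end{proof}

For each edge $SK$ of $\cT$, take the total weight of the maximal cliques on its lighter side and divide by $m_S$. Let $\beta$ be the largest of these ratios.

\begin{cor}\label{bottle}
If $d=1$, then
\[
\beta/32\le R(G)\le84\,\omega^2\diam(T)\,\beta\le42\,\omega^2\diam(T)\,o_G .
\]
\end{cor}
\begin{proof}
The indicator of one side of an edge gives $\tau\ge\beta/2$. For the upper bound, root $\cT$ at a weighted centroid $o$, so that the far side of every edge is a lighter side. Cauchy--Schwarz along the paths to $o$ gives $\sum_Km_K(x_K-x_o)^2\le\diam(\cT)\,\beta\,\cD(x)$. Finally, $\beta\le o_G/2$.
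\end{proof}

The proof of \eqref{bt} gives each flip probability $1/(n-r)$. In terms of $R(G)$, its conclusion is an upper bound of order $\omega^2\Theta^3\diam(T)\,o_G$. Corollary~\ref{bottle} removes $\Theta^3$, replaces $o_G$ by $\beta$, and adds a converse.

\begin{example}\label{drift}
Form a block from a triangle and a $K_4$ sharing an edge. Chain $\ell$ blocks, identifying the unshared vertex of each triangle with an unshared vertex of the previous $K_4$. Then $d=1$, and by \eqref{tree} the weights grow by a factor $3/2$ per block. So $o_G\ge(3/2)^{\ell-1}$, while $\beta=O(1)$ and $R(G)=O(n)$.
\end{example}

\begin{example}
Take a chain of $r\ge2$ cliques of size $2s\ge6$, with the second half of each equal to the first half of the next. Then $\cT$ is a path and all $m_K$ are equal. Theorem~\ref{unnested} gives $R(G)\asymp r^2\binom{2s}{s}$ with absolute constants.
\end{example}

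\subsection{Graphs of bounded treewidth}

The treewidth of $G$ is $\omega-1$. We now allow any depth. In this subsection $R=R(G)$, and $a\lesssim b$ means $a\le(2nR)^{c}\,b$ for some $c$ depending only on $\omega$. Since $2nR\ge n\ge2$, this notation absorbs powers of $n$ and constants depending on $\omega$.

\begin{prop}\label{typical}
There is an orientation $\alpha_0$ in which $m_v\lesssim m_{\pa(u)+u}$ whenever $v$ is reachable from $u$, including when $v=u$.
\end{prop}
\begin{proof}
There are at most $\omega2^\omega n$ nonempty events of the form $\{\pa(u)=S\}$. Put $\delta=1/(2\omega2^\omega n)$. By a union bound, some $\alpha_0$ lies only in events of this form that have probability at least $\delta$ under the uniform distribution.

Fix $u$, and let $S$ be its parent set in $\alpha_0$. Let $C$ be the component of $G-S$ containing $u$. This is a lobe with $N(C)=S$, and it contains every $v$ reachable from $u$. In any orientation with $\pa(u)=S$, the vertex $u$ is the source of $C$, and an edge from $C$ to $S$ would close a directed cycle. So $\{\pa(u)=S\}$ is the part of $A_C$ on which $u$ is the source of $C$. By \eqref{lobe},
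\[
|A_C|\ge\delta|\Omega|,\qquad m_{S+u}\ge\delta m_S .
\]
It suffices to prove $m_v\lesssim m_S$ for $v\in C$. This is trivial if $S=\emptyset$, so assume $S\ne\emptyset$.

For $\gamma\in\Omega(G-C)$, let $\nu(\gamma)$ be the number of its extensions to $G$. Two orientations of $G-C$ and $S\cup C$ that agree on $S$ combine to an orientation exactly when no vertex of $S$ has parents both in $C$ and outside $S\cup C$. Acyclicity is automatic, because a shortest directed cycle in a chordal graph is a triangle. Thus $\nu(\gamma)$ depends only on the order of $S$ and on which vertices of $S$ have parents outside $S$. It takes at most $q=\omega!\,2^\omega$ values. Exactly $\nu_0=|\Omega^*(C)|$ extensions of each $\gamma$ lie in $A_C$.

Put $\Lambda=4nR/\delta\ge2/\delta$, and suppose $\max\nu>\Lambda^q\nu_0$. Then there is a $t$ with $\nu_0\le t<\max\nu$ such that no value of $\nu$ lies in $(t,\Lambda t]$. Let $X\ne\emptyset$ consist of all extensions of those $\gamma$ with $\nu(\gamma)>\Lambda t$. There are at most $|X|/(\Lambda t)$ such $\gamma$. Hence $|X\cap A_C|\le|X|/\Lambda$, so $|\Omega\setminus X|\ge\delta|\Omega|/2$ and
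\[
\cV(1_X)\ge\delta|X|/2 .
\]
A flip leaving $X$ changes such a $\gamma$ to one of its fewer than $n$ neighbors $\gamma'$, with $\nu(\gamma')\le t$. There are at most $t$ flips for each pair $\gamma,\gamma'$. Therefore
\[
\cE(1_X)\le n|X|/\Lambda=\delta|X|/(4R),
\]
contrary to the definition of $R$. We conclude that $\max\nu\le\Lambda^q\nu_0$.

If the source of $G$ is $v\in C$, then each $s\in S$ has a parent in $C$, by (F1) applied to $C+s$. So $s$ has no parent outside $S\cup C$, and $S$ is initial in $G-C$. By \eqref{lobe}, $m_v\le|\Omega_S(G-C)|\max\nu\le\Lambda^qm_S$.
\end{proof}

\begin{thm}\label{width}
For every connected chordal graph, $\tau^*\le(2nR(G))^{c}$, where $c$ depends only on $\omega$.
\end{thm}
\begin{proof}
We first establish the following property.
\begin{itemize}
\item[(P)] If $v,v'$ lie in one component of the link of a clique $Q$, then they are joined in the link by a path whose edges $uu'$ all satisfy $\min(m_{Q+v},m_{Q+v'})\lesssim m_{Q+u+u'}$.
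\end{itemize}
Work in the orientation $\alpha_0$ of Proposition~\ref{typical}. Inside the component, take directed paths from its source to $v$ and to $v'$. Let $u'\to u$ be an edge on the path to $v$, and let $z$ be the last vertex of the clique $Q+u+u'$. Either $z=u$ or $z\in Q$, so $Q+v$ contains a vertex $w$ reachable from $z$. By \eqref{binom} and Proposition~\ref{typical},
\[
m_{Q+v}\lesssim m_w\lesssim m_{\pa(z)+z}\lesssim m_{Q+u+u'} .
\]
The same argument applies to $v'$, and the union of the two paths contains the required path.

Let $(S,B)$ be a branch. By \eqref{lobe} and Proposition~\ref{structure}, $\Omega_S=Z\times\Omega(B)$ for some set $Z$. For a clique $Q\subseteq B$, the clique $S\cup Q$ is initial in an element of $\Omega_S$ exactly when $Q$ is initial in $B$. By \eqref{binom}, $m_{S\cup Q}$ is within a factor $2^\omega$ of $|Z|\,|\Omega_Q(B)|$. So (P) holds in $B$ too, with the same meaning of $\lesssim$. It is now enough to deduce $\tau(G)\lesssim1$ from (P), since the deduction applies equally to each $B$.

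We show, for every $x$ and all maximal cliques $K,K'$, that
\begin{equation}\label{pair}
\min(m_K,m_{K'})(x_K-x_{K'})^2\lesssim\cD(x).
\end{equation}
This is trivial for $K=K'$. Otherwise use downward induction on the size of $Q=K\cap K'$. There are at most $\omega$ rounds, so the final exponent depends only on $\omega$.

Suppose first that $K\setminus Q$ and $K'\setminus Q$ lie in one component of the link of $Q$. Apply (P) to some $v\in K\setminus Q$ and $v'\in K'\setminus Q$. Every initial clique extends to an initial maximal clique. So for each edge $uu'$ of the path, some maximal clique containing $Q+u+u'$ has weight at least $m_{Q+u+u'}/n$. We obtain a sequence of at most $n+1$ maximal cliques from $K$ to $K'$. By (P) and \eqref{binom}, all have weight $\gtrsim\min(m_K,m_{K'})$. Consecutive ones share more than $|Q|$ vertices. The induction hypothesis and the triangle inequality give \eqref{pair}.

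In the remaining case $Q$ is a separator. Let $b$ be its branch containing $K\setminus Q$. By Jensen's inequality,
\[
m_K(x_K-x_Q)^2\le2m_K\varepsilon_b^2+2\sum_{K''}m_K\,p_b(K'')(x_K-x_{K''})^2 .
\]
We have $m_K\lesssim m_Q$ and $p_b(K'')\le\min(1,m_{K''}/m_Q)$, so $m_Kp_b(K'')\lesssim\min(m_K,m_{K''})$. Each pair $K,K''$ with $p_b(K'')>0$ is covered by the first case or by the induction hypothesis. Thus $m_K(x_K-x_Q)^2\lesssim\cD(x)$. The same holds for $K'$, which proves \eqref{pair}.

Take $K'$ of largest weight and sum \eqref{pair} over $K$ to get $\tau(G)\lesssim1$.
\end{proof}

Together with Theorem~\ref{main}, this gives the following.

\begin{cor}\label{iff}
On a family of connected chordal graphs of bounded treewidth, the lazy edge flip walk mixes in time polynomial in $n$ if and only if $\tau^*$ is bounded by a polynomial in $n$.
\end{cor}

Both outcomes occur, by Proposition~\ref{slow} and Example~\ref{drift}. The two theorems do not determine the degree of the polynomial.

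\section{Hardness of Approximating the Gap}\label{hard}

Let $\Gamma$ be a tree with positive integer edge weights $w_e$. For $A\subseteq V(\Gamma)$, let $\cut(A)$ be the total weight of the edges with exactly one end in $A$. The {\em cutwidth} of $\Gamma$ is the minimum, over all orderings of its vertices, of the largest cut of a prefix. Monien and Sudborough \cite{MS} proved that computing it is NP-hard, even when the weights are polynomially bounded. We encode this problem in the walk, starting with a way to constrain the sources of several graphs.

\begin{prop}\label{gadget}
Let $F$ be a tree with $M$ nodes. For each node $u$, let $P_u$ be a connected chordal graph with a marked vertex $o_u$. Given orientations of the $P_u$, call $u$ {\em occupied} if $o_u$ is not the source of $P_u$. In polynomial time, one can add $2M$ vertices to the disjoint union of the $P_u$, with edges incident to them, to obtain a connected chordal graph $G$ with this property: orientations of the $P_u$ extend to $G$ exactly when the occupied nodes are independent in $F$.
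\end{prop}
\begin{proof}
Root $F$. For the subtree at each node $u$, we build a graph $G_u$ with the stated property. It will have an added vertex $x_u$ such that an extendable choice can be extended with source $x_u$ exactly when $u$ is unoccupied.

We first combine the children of $u$ in a graph $J$ with a distinguished added vertex $y$. Start with a single new vertex $y$. For each child $c$ in turn, join $y$ to every vertex of $G_c$, and then let $x_c$ take the role of $y$. At one such step, any orientations of the old $J$ and of $G_c$ extend, by directing the new edges away from $y$. An extension with source $x_c$ requires $x_c$ to be the source of $G_c$. It also has $x_c\to y$, which forces $y$ to be the source of the old $J$. Conversely, under these two conditions the edge $y\to x_c$ can be flipped, making $x_c$ the source. Thus a choice extends to the final $J$ exactly when it extends to every $G_c$. It extends with source $y$ exactly when, in addition, no child is occupied.

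Form $G_u$ from $J$ and $P_u$ by adding the edge $yo_u$ and a new vertex $x_u$ joined to all of $J$. If $y\to o_u$, then $u$ is unoccupied. If $o_u\to y$, then $y$ is the source of $J+x_u$, so no child is occupied and $x_u$ is not the source of $G_u$. Conversely, take a choice that extends to $J$. If $u$ is unoccupied, direct $y\to o_u$ and make $x_u$ the source. If no child is occupied, orient $J$ with source $y$, direct $o_u\to y\to x_u$, and direct the other edges at $x_u$ away from it. This proves the required properties.

The construction adds two vertices per node. It only adds dominating vertices to chordal graphs and glues chordal graphs at single vertices, so $G$ is chordal.
\end{proof}

We also need a simple form of the decomposition bound of Jerrum, Son, Tetali, and Vigoda \cite{JSTV}.

\begin{lem}\label{coarse}
Let a connected graph have degrees at most $n$ and Poincar\'e constant $R$. Partition it into induced subgraphs with Poincar\'e constants at most $\rho$, where $\rho\ge1$. Let $\bar R$ be the least constant with $\cV\le\bar R\,\cE$ for functions constant on each part. Then $\bar R\le R\le\rho+6n\rho\bar R$.
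\end{lem}
\begin{proof}
The first inequality is immediate. Write $f=\bar f+g$, where $\bar f$ averages $f$ over each part. Then $\|g\|^2\le\rho\,\cE(f)$ and $\cE(g)\le2n\|g\|^2$. So $\cE(\bar f)\le2\cE(f)+2\cE(g)\le6n\rho\,\cE(f)$. Now use $\cV(f)=\cV(\bar f)+\|g\|^2$.
\end{proof}

\begin{thm}\label{np}
For each fixed $0<\epsilon<1$, it is NP-hard to approximate the spectral gap of the edge flip walk on a connected chordal graph with $n$ vertices within a factor $\exp(n^{1-\epsilon})$. The same holds for the mixing time of the lazy walk.
\end{thm}
\begin{proof}
Let $\Gamma$ have total weight $W$ and cutwidth $\kappa$. Let $w_v$ be the total weight of the edges at $v$. Put $D=W+1$, and let $L$ be a positive integer to be chosen. Let $F$ be the subdivision of $\Gamma$, whose $M\le2W+1$ nodes are the vertices and edges of $\Gamma$. Give each node $u$ a diamond chain $P_u$ as in Example~\ref{diamond}, with $o_u$ at the start of its spine:
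\begin{itemize}
\item For an edge $e$, the heights fall from $0$ to $-2Lw_e$.
\item For a vertex $v$, they rise from $0$ to a {\em peak} of height $L(D-w_v)$, and then fall to $-Lw_v$.
\end{itemize}
Let $G$ be given by Proposition~\ref{gadget}. It has $n=O(LW^2)$ vertices. We will prove
\begin{equation}\label{goal}
\log_{3/2}R(G)=L(D+\kappa)+O(W\log n).
\end{equation}

{\em Reduction to the sources.} Let $X\subseteq\prod_u\Omega(P_u)$ be the set of extendable choices, joined by flips. An orientation extends to one further vertex $x$ in at most $n$ ways. Indeed, $\pa(x)$ is empty or equals $(\pa(z)+z)\cap N(x)$, where $z$ is its last vertex. So the fibers of the restriction $\Omega(G)\to X$ have at most $n^{2M}$ elements. By (F3) they are connected, so their Poincar\'e constants are $n^{O(M)}$. Also by (F3), each edge of $X$ lifts to between $1$ and $n^{2M}$ flips. Apply Lemma~\ref{coarse} to these fibers.

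Next partition $X$ according to the {\em state} $\xi=(\xi_u)$, the list of the sources of the $P_u$. The parts are products of paths with two or three vertices, so Lemma~\ref{coarse} applies with $\rho=1$. Let $\bar R$ be the constant for this second partition. The two applications give
\[
n^{-O(M)}\bar R\le R(G)\le n^{O(M)}(1+\bar R).
\]
There are at most $n^M$ states. Define the height of a state by $h(\xi)=2LW+\sum_uh(\xi_u)$. Its part has size $Z(2/3)^{h(\xi)}$, with $Z$ independent of $\xi$. Two states are adjacent if they differ by moving one source to a neighbor. The number of flips between their parts is then within a factor $3$ of the size of either part.

Let $A(\xi)$ be the set of $v\in V(\Gamma)$ whose source is at or beyond the peak of $P_v$. Write $A=A(\xi)$. Edges meeting $A$ are unoccupied, and the sources of vertices outside $A$ have nonnegative height. Therefore
\begin{equation}\label{height}
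h(\xi)\ge L\Big(2W-\sum_{v\in A}w_v-2\sum_{e\cap A=\emptyset}w_e\Big)=L\cut(A).
\end{equation}
If some source is at a peak, this lower bound increases by $LD$. For any $A\subseteq V(\Gamma)$, let $\xi^A$ be the state with sources at the far end of the spine for the vertices in $A$ and the edges missing $A$, and at $o_u$ for all other nodes. It attains equality in \eqref{height}. In particular, $\xi^\emptyset$ and $\xi^{V(\Gamma)}$ have height $0$.

{\em Upper bound.} From any $\xi$ we can reach $\xi^A$, where $A=A(\xi)$, without increasing the height. First move each source that is off its spine to the lower spine vertex of its diamond. Then move the sources of the vertices downhill, followed by those of the edges missing $A$.

To pass from $\xi^{A'}$ to $\xi^{A'+v}$, return the sources of the edges at $v$ to their marked vertices, and then move the source of $P_v$ along its spine. The greatest height on the way is $L(D+\cut(A'+v))$. Add the vertices outside $A$ in the order given by an optimal ordering of $\Gamma$. Each set obtained is the union of $A$ and a prefix, so its cut is at most $\cut(A)+\kappa$. Thus every $\xi$ is joined to $\xi^{V(\Gamma)}$ by a path of states of height at most $h(\xi)+L(D+\kappa)$. Cauchy--Schwarz along these paths gives $\bar R\le n^{O(M)}(3/2)^{L(D+\kappa)}$.

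{\em Lower bound.} Consider any path of states from $\xi^\emptyset$ to $\xi^{V(\Gamma)}$. Record $A(\xi)$ just after each step at which it grows. This gives sets
\[
\emptyset=A_0,\ A_1,\ \dots,\ A_t=V(\Gamma),\qquad |A_i\setminus A_{i-1}|\le1 .
\]
At each such step a source is at a peak. So the path reaches height at least $L(D+k)$, where $k=\max_i\cut(A_i)$.

We show $k\ge\kappa$ by the uncrossing argument of Bienstock and Seymour \cite{BS}. Among sequences of this form and length with all cuts at most $k$, minimize $\sum_i\cut(A_i)$, and subject to that minimize $\sum_i|A_i|$. Then $\cut(A_{i-1}\cup A_i)\ge\cut(A_i)$, since otherwise the union could replace $A_i$. By submodularity, $\cut(A_{i-1}\cap A_i)\le\cut(A_{i-1})$. The intersection could therefore replace $A_{i-1}$, and minimality gives $A_{i-1}\subseteq A_i$. The sets are thus the prefixes of an ordering, and $\kappa\le k$.

Let $f$ indicate the states reachable from $\xi^\emptyset$ through heights below $L(D+\kappa)$. It vanishes at $\xi^{V(\Gamma)}$, so $\cV(f)\ge Z/2$. Every flip changing $f$ has an end of height at least $L(D+\kappa)$, so $\cE(f)\le n^{O(M)}Z(2/3)^{L(D+\kappa)}$. This proves \eqref{goal}.

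Finally, fix an integer $q\ge2$ with $(q+2)(1-\epsilon)<q$, and take $L=W^q$. The construction takes time polynomial in $W$, and $n^{1-\epsilon}+W\log n=o(L)$ as $W\to\infty$. The inverse gap and the mixing time are within polynomial factors of $R(G)$. By \eqref{goal}, an approximation to either within $\exp(n^{1-\epsilon})$ determines the integer $\kappa$ once $W$ is large. Instances with bounded $W$ can be solved directly.
\end{proof}

Since $1/2\le R(G)\le(n!)^2$, the gap is trivially known within a factor $\exp(O(n\log n))$. The exponent $1-\epsilon$ in Theorem~\ref{np} therefore cannot be raised above $1$. The graphs in the proof all mix slowly, and we have not bounded their treewidth by a constant. We leave open whether the gap can be approximated within a polynomial factor for bounded treewidth, and whether rapid mixing has an efficiently computable criterion on all chordal graphs.

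\end{document}
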